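# Worst-case loss of the sector bound under fast sampling of infinite-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system on a Hilbert space, with bounded input operator and semigroup bound $Me^{\nu t}$, whose compact stabilizing feedback passes through a nonlinearity that is sector bounded relative to the state norm. We ask how much of the continuous-time stability sector survives fast sampling. For arbitrary sampling sequences, the sector shrinks in the worst case by exactly the factor $M$. For periodic sampling, and for switching-based event-triggering with a small threshold, the worst-case factor has order $\ln M$ for large $M$. If the nonlinearity is measured by its Lipschitz constant, any positive dwell time gives the logarithmic order. In that setting, an overshoot $O(\rho^s)$ in the ratio $\rho$ of the longest to the shortest gap costs a factor of order $M^{1-2s}$, for each fixed $s\in[0,1/2)$.

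## I. Introduction

A digital controller holds its output between updates, and frequent updates are expected to reproduce the robustness of the continuous-time design. In finite dimensions this expectation is justified [3]. In infinite dimensions, arbitrarily fast sample-and-hold may destroy stability [12]. With a bounded input operator, this does not happen for compact linear feedback [8], and compactness also yields event-triggered (ET) controllers with a dwell time [14]. Small Lipschitz perturbations, which are not themselves sampled, are treated in [15]. For a fixed period, one can apply perturbation results [16] or discrete-time Lur'e criteria [5]. Event-triggering without compactness is studied in [2], [1]. The latter work exhibits a plant for which no trigger gives both a uniform dwell time and bounded trajectories.

Our starting point is the paper of Katz and Mironchenko [7], where a compact feedback $F$ passes through a nonlinearity with sector bound $\theta_f$. Suppose that the open-loop and closed-loop semigroups are bounded by $Me^{\nu t}$ and $Ne^{-\xi t}$. They prove stability in continuous time for $\theta_f<\xi/(N\|B\|)$, and under fast periodic sampling for $\theta_f<\xi/(MN\|B\|)$. Their ET result needs a further condition, which patches the two estimates together.

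Both bounds are only sufficient, so the factor $M$ between them proves nothing. It does suggest a question: *compared with the exact continuous-time margin, does arbitrarily fast sampling cost robustness, and how much?*

**Contribution.** Let $1/\gamma$ be the continuous-time margin, and let $L_f$ be a Lipschitz constant of $f\circ F-F$. Under the assumptions of [7], and for sufficiently fast sampling, we prove the following.

| Sampling | Exponentially stable if | Counterexample with |
|---|---|---|
| arbitrary | $\theta_f\gamma<1/M$ | $\theta_f\gamma\le(1+\varepsilon)/M$ |
| gap ratio $\rho$, overshoot $O(\rho^s)$, $0\le s<\frac12$ | $L_f\gamma<\frac{1-2s}{10}M^{2s-1}$ | $L_f\gamma\le14M^{2s-1}$ |
| any positive dwell time | $L_f\gamma<\frac1{28(1+\ln M)}$ | $L_f\gamma\le3/\ln M$, $M\ge2$ |
| periodic, or ET with small threshold | $\theta_f\gamma<\frac1{80(1+\ln M)}$ | $\theta_f\gamma\le3/\ln M$, $M\ge2$ |

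Since $\gamma\le N\|B\|/\xi$, the first row contains the sampled-data result of [7]. The ET result needs no patching condition. Sections III and IV prove the sufficient conditions, and Section V gives the counterexamples. Sharpness always refers to the worst system with a given $M$. Only in the first row is the constant exact.

**Notation.** Hilbert spaces are complex, and $|\cdot|$ is the Euclidean norm. For a function $y$ on $\mathbb R$, $\|y\|_2$ is its $L_2$ norm and $D_\delta y:=y(\cdot+\delta)-y$. We write $y=y_{\le\Omega}+y_{>\Omega}$ for the splitting obtained by restricting the Fourier transform to $|\omega|\le\Omega$ and to $|\omega|>\Omega$. Solutions are mild solutions.

## II. Problem formulation

Let $H,U$ be Hilbert spaces and $B\in\mathcal B(U,H)$. Let $A$ generate a $C_0$-semigroup with $\|T(t)\|\le Me^{\nu t}$, where $M\ge1$ and $\nu\ge0$. We study
$$\dot x(t)=Ax(t)+Bf(u(t)),\qquad x(0)=x_0,\tag{1}$$
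under the two hypotheses of [7].

**Assumption 1.** $F\in\mathcal B(H,U)$ is compact, and $A+BF$ generates a semigroup with $\|T_{BF}(t)\|\le Ne^{-\xi t}$, $\xi>0$.

**Assumption 2.** The map $g:=f\circ F-F$ is globally Lipschitz with constant $L_f$, and $\|g(x)\|\le\theta_f\|x\|$ for all $x\in H$.

A *sampling sequence* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. It defines the controller
$$u(t)=Fx(t_k),\qquad t\in[t_k,t_{k+1}).\tag{2}$$
Its *gap ratio* is $\rho:=\sup_k(t_{k+1}-t_k)/\inf_k(t_{k+1}-t_k)\in[1,\infty]$.

With $\mathcal R(\omega):=(i\omega-A-BF)^{-1}$, put
$$\gamma:=\sup_{\omega\in\mathbb R}\|\mathcal R(\omega)B\|,\qquad \gamma_\infty:=\limsup_{|\omega|\to\infty}\|\mathcal R(\omega)B\|,\qquad \gamma_0:=\sup_{\omega\in\mathbb R}\|\mathcal R(\omega)\|.$$
The number $1/\gamma$ is the complex stability radius [6], [11]. The continuous-time loop $\dot x=(A+BF)x+Bg(x)$ is exponentially stable if $\theta_f\gamma<1$. If $\theta_f\gamma>1$, choose $\omega$ and a unit vector $v$ such that $y=\mathcal R(\omega)Bv$ has norm greater than $1/\theta_f$. Then $g=\langle\cdot,y\rangle v/\|y\|^2$ lies in the sector and creates the eigenvalue $i\omega$.

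**Remark 1.** The constant $M$ refers to the norm in which the sector is measured. A sector condition involving an output $Kx$ leads to the norm $(\|Kx\|^2+\eta^2\|x\|^2)^{1/2}$ with small $\eta$. In that norm, even a contraction semigroup can have large $M$.

## III. Sampled-data stabilization of (1)

In Sections III and IV we may assume that $FA$ has a bounded extension. Indeed, $F_\lambda:=F\lambda(\lambda-A)^{-1}$ has this property. Moreover, $F_\lambda\to F$ in norm as $\lambda\to\infty$, because $F^*$ is compact and $\lambda(\lambda-A^*)^{-1}\to I$ strongly (compactness is used similarly in [8]). Replacing $(F,g)$ by $(F_\lambda,\,g+F-F_\lambda)$ leaves the closed loop unchanged. For large $\lambda$ it preserves Assumption 1 and changes $\theta_f,L_f,\gamma,\gamma_\infty,\gamma_0$ arbitrarily little. All our conditions on these numbers are strict inequalities.

Constants denoted by $C$ do not depend on $x_0$, on the sampling sequence, or on the numbers $h,n$ below. They depend on $f$ only through $\theta_f$ (through $L_f$ in Theorem 2).

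### A. The sample-and-hold operator

Fix a sampling sequence with gaps at most $h\le1$, and $n\in\mathbb N$. Define
$$Sy:=\sum_{k<n}y(t_k)\mathbf 1_{[t_k,t_{k+1})},\qquad (\mathcal Tw)(t):=\int_{-\infty}^tT_{BF}(t-r)w(r)\,dr .$$
On $L_2(\mathbb R,H)$, the operator $\mathcal T$ is the Fourier multiplier $\mathcal R$. Hence $\|\mathcal Tw\|_2\le\gamma_0\|w\|_2$ and $\|\mathcal TBv\|_2\le\gamma\|v\|_2$. On $[0,h]$, the norm of $T_{BF}$ is bounded by $M_h:=Me^{(\nu+M\|BF\|)h}$.

**Lemma 1.** *If $w\in L_2(\mathbb R,H)$ and $y=\mathcal Tw$, then $\|Sy\|_2\le M_h(\|y\|_2+h\|w\|_2)$.*

*Proof.* For $t\in[t_k,t_{k+1})$ we have $t-h\le t_k\le t$. Variation of constants from time $t-h$ gives
$$\|y(t_k)\|\le M_h\Big(\|y(t-h)\|+\int_{t-h}^t\|w(r)\|\,dr\Big).$$
Take $L_2$ norms in $t$. ∎

The factor $M$ improves if signals are measured in a slightly stronger norm. For $s\in[0,1/2)$, let
$$[y]_s:=\sup_{\delta>0}\delta^{-s}\|D_\delta y\|_2,\qquad \|y\|_{(s)}:=\max\{\|y\|_2,\ h^s[y]_s\},\qquad \Lambda_s:=\frac{M^{1-2s}}{1-2s}.$$
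Let $\operatorname{var}(y)^2$ be the supremum of $\sum_i\|y(b_i)-y(a_i)\|^2$ over finite families of non-overlapping intervals $[a_i,b_i]$. The next lemma is a quantitative form of the classical comparison between quadratic variation and Besov norms [10].

**Lemma 2.** *For $y\in L_2(\mathbb R,H)$ and $\Omega,\delta>0$,*
$$\|D_\delta Sy_{\le\Omega}\|_2\le\sqrt\delta\operatorname{var}(y_{\le\Omega}),\qquad \|Sy_{\le\Omega}\|_2\le\|y\|_2+\sqrt h\operatorname{var}(y_{\le\Omega}),\tag{3}$$
$$\operatorname{var}(y_{\le\Omega})\le2\sqrt\Omega\,\|y\|_2,\qquad \|y_{>\Omega}\|_2\le\Omega^{-s}[y]_s.\tag{4}$$

*Proof.* The function $\tilde y:=y_{\le\Omega}$ belongs to $H^1(\mathbb R,H)$, so it vanishes at $\pm\infty$. Hence $S\tilde y=\tilde y\circ\vartheta$, where $\vartheta=t_k$ on $[t_k,t_{k+1})$ for $k<n$, $\vartheta=-\infty$ on $(-\infty,0)$, and $\vartheta=\infty$ on $[t_n,\infty)$. Since $\vartheta$ is nondecreasing,
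$$\sum_{m\in\mathbb Z}\|(D_\delta S\tilde y)(t+m\delta)\|^2\le\operatorname{var}(\tilde y)^2 .$$
Integration over $t\in(0,\delta)$ gives the first part of (3). The intervals $[\vartheta(t+mh),t+mh]$ with $t+mh\in[0,t_n)$ do not overlap either. So the same argument gives $\|S\tilde y-\tilde y\|_{L_2(0,t_n)}\le\sqrt h\operatorname{var}(\tilde y)$, which proves the second part.

Given $[a,b]$, let $\psi$ solve $\ddot\psi=\Omega^2\psi$ with $\psi(a)=\psi(b)=1$. Then
$$\int_a^b(\dot\psi^2+\Omega^2\psi^2)=2\Omega\tanh\tfrac{\Omega(b-a)}2\le2\Omega .$$
Integrating the derivative of $\psi\tilde y$ and applying Cauchy–Schwarz, we get
$$\|\tilde y(b)-\tilde y(a)\|^2\le2\Omega\int_a^b\big(\|\tilde y\|^2+\Omega^{-2}\|\dot{\tilde y}\|^2\big).$$
Summing over intervals and using $\|\dot{\tilde y}\|_2\le\Omega\|y\|_2$ gives the first part of (4).

For $|\omega|\ge\Omega$, the mean of $|e^{i\omega\delta}-1|^2$ over $\delta\in(0,2/\Omega)$ is at least $1$. By Plancherel's theorem, $\|y_{>\Omega}\|_2^2$ is at most the mean of $\delta^{2s}[y]_s^2$. By concavity, this mean is at most $\Omega^{-2s}[y]_s^2$. ∎

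**Proposition 1.** *If $M_h\le2M$ and $y=\mathcal Tw$, then*
$$\|Sy\|_{(s)}\le10\Lambda_s\big(\|y\|_{(s)}+h\|w\|_{(s)}\big).$$

*Proof.* Fix $\delta>0$, and put $\Omega:=M^2/\delta$ and $Y:=[y]_s+h[w]_s$. Split $y_{\le\Omega}$ into the bands $\Omega e^{-2j-2}<|\omega|\le\Omega e^{-2j}$, $j\ge0$. The resulting series converges in $H^1$, hence uniformly. Applying (4) to each band yields
$$\sqrt\delta\operatorname{var}(y_{\le\Omega})\le2\sqrt\delta\,\Omega^{\frac12-s}[y]_s\sum_{j\ge0}e^{2s-(1-2s)j}=\frac{2eM^{1-2s}}{e^{1-2s}-1}\,\delta^s[y]_s\le6\Lambda_s\delta^sY.$$
Since $y_{>\Omega}=\mathcal Tw_{>\Omega}$, Lemma 1 and (4) give
$$\|Sy_{>\Omega}\|_2\le2M\Omega^{-s}Y\le2\Lambda_s\delta^sY.$$
By (3), it follows that $\|D_\delta Sy\|_2\le10\Lambda_s\delta^sY$. Taking $\delta=h$, we also get $\|Sy\|_2\le\|y\|_2+8\Lambda_sh^sY$. ∎

If a step function $z$ has steps of length at least $h/\rho$, then $\|D_\delta z\|_2\le2\min\{1,\sqrt{\delta\rho/h}\}\,\|z\|_2$. Therefore
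$$\|z\|_{(s)}\le2\rho^s\|z\|_2.\tag{5}$$

### B. Disturbed closed-loop system

To prepare for Section IV, fix $\sigma\ge0$ and let $x$ satisfy
$$\dot x(t)=Ax(t)+BFx(t_k)+Bg(x(t_k))+d_k\ \text{ on }[t_k,t_{k+1}),\qquad\|d_k\|\le\sigma\|x(t_k)\|.\tag{6}$$
The loop (1), (2) is the case $\sigma=0$. Let $\bar x(t):=x(t_k)$ on $[t_k,t_{k+1})$, and put
$$z:=Sx,\quad z_0:=S\,T_{BF}(\cdot)x_0,\quad d:=\sum_{k<n}d_k\mathbf 1_{[t_k,t_{k+1})},\quad e:=\mathbf 1_{[0,t_n)}BF(z-x).$$
Variation of constants with the generator $A+BF$ gives
$$z=z_0+S\mathcal T\big(Bg(z)+d+e\big),\qquad\|z_0\|_2\le C\|x_0\|.\tag{7}$$
Part (b) of the next lemma is a version of Datko's argument [4].

**Lemma 3.** *(a) $\|e\|_{(s)}\le Ch\|z\|_2$.*

*(b) If $\bar x\in L_2$, then $x(t)\to0$. If, for some $K\ge1$, we have $\int_{t_k}^\infty\|\bar x\|^2\le K\|x(t_k)\|^2$ for all $k$, then*
$$\|x(t)\|\le C\sqrt K\,e^{-t/(CK)}\|x_0\|.$$

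*Proof.* (a) On $[t_k,t_{k+1})$ we have $\|x(t)\|\le C\|x(t_k)\|$. Since $FA$ is bounded, also $\|\dot e(t)\|\le C\|x(t_k)\|$ there. As $e(t_k)=0$, this gives $\|e\|_2\le Ch\|z\|_2$.

Furthermore, $e_k:=e\mathbf 1_{[t_k,t_{k+1})}$ has total variation $V_k\le C(t_{k+1}-t_k)\|x(t_k)\|$. Thus
$$\|D_\delta e_k\|_2^2\le\|D_\delta e_k\|_{L_\infty}\|D_\delta e_k\|_{L_1}\le\delta V_k^2 .$$
At each time, at most two of the functions $D_\delta e_k$ are nonzero. Hence $\|D_\delta e\|_2^2\le C\delta h\|z\|_2^2$. Use this bound for $\delta\le h$, and use $\|D_\delta e\|_2\le2\|e\|_2$ for $\delta>h$.

(b) Let $I(t):=\int_t^\infty\|\bar x\|^2$. We have $\dot x=(A+BF)x+w$ with $\|w(t)\|\le C\|\bar x(t)\|$. Splitting the convolution at $t/2$ gives
$$\|x(t)\|\le Ne^{-\xi t}\|x_0\|+Ce^{-\xi t/2}I(0)^{1/2}+CI(t/2)^{1/2}.$$
This proves the first claim. Under the second hypothesis, $I\le-K\dot I$ almost everywhere, so $I(t)\le Ke^{-t/K}\|x_0\|^2$. ∎

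### C. Stability under aperiodic sampling

Put $\Gamma:=\min\{M\gamma,\ \gamma+M\gamma_\infty\}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\theta_f\Gamma<1$. Then there are $\tau_*,C,\chi>0$ such that, for every sampling sequence with gaps at most $\tau_*$, the solutions of (1), (2) satisfy $\|x(t)\|\le Ce^{-\chi t}\|x_0\|$.*

*Proof.* We prove the same statement for (6), under the condition
$$\theta_f\Gamma+M\sigma\gamma_0<1.\tag{8}$$
Let $y=\mathcal TBv$. Lemma 1 gives $\|Sy\|_2\le(M\gamma+o(1))\|v\|_2$ as $h\to0$. Alternatively, take $\Omega=h^{-1/2}$. Then Lemmas 1 and 2 give
$$\|Sy_{\le\Omega}\|_2\le(1+2h^{1/4})\gamma\|v\|_2,\qquad\|Sy_{>\Omega}\|_2\le(M\gamma_\infty+o(1))\|v\|_2 .$$
Thus $\|S\mathcal TBv\|_2\le(\Gamma+o(1))\|v\|_2$, uniformly in the sequence and in $n$. By (7) and Lemmas 1 and 3(a),
$$\|z\|_2\le C\|x_0\|+\big(\theta_f\Gamma+M\sigma\gamma_0+o(1)\big)\|z\|_2 .$$
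For small $h$, we absorb the last term and let $n\to\infty$. This gives $\int_0^\infty\|\bar x\|^2\le C\|x_0\|^2$. The same argument applies from each $t_k$, so Lemma 3(b) completes the proof. ∎

**Remark 2.** Nothing is lost if $M=1$ or $\gamma_\infty=0$. The latter holds when $B$ is compact or $T$ is analytic. In particular, the Sturm–Liouville example of [7] tolerates the whole sector $\theta_f<1/\gamma$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $s\in[0,1/2)$, and suppose that $10\Lambda_sL_f\gamma<1$. Then there are $\tau_*,C>0$ such that the following holds for (1), (2) whenever all gaps are at most $\tau_*$.*

*(a) If the gap ratio $\rho$ is finite, then $\|x(t)\|\le C\rho^s\exp\big(-t/(C\rho^{2s})\big)\|x_0\|$.*

*(b) If $x_0\in\operatorname{dom}(A)$, then $x(t)\to0$, even when $\rho=\infty$.*

*An admissible $s$ exists whenever $28(1+\ln M)L_f\gamma<1$.*

*Proof.* Let $h$ be the supremum of the gaps. The Lipschitz bound and $g(0)=0$ give $\|g(z)\|_{(s)}\le L_f\|z\|_{(s)}$. Since $\mathcal T$ commutes with translations, the gains $\gamma$ and $\gamma_0$ are also valid in $\|\cdot\|_{(s)}$. By (7), Proposition 1 and Lemma 3(a),
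$$\|z\|_{(s)}\le\|z_0\|_{(s)}+10\Lambda_s(L_f\gamma+Ch)\|z\|_{(s)} .$$
The left side is finite, because $z$ has finitely many steps. Hence $\|z\|_2\le C\|z_0\|_{(s)}$ for small $h$.

In case (a), (5) gives $\|z_0\|_{(s)}\le C\rho^s\|x_0\|$. We let $n\to\infty$, repeat the argument from each $t_k$, and apply Lemma 3(b) with $K=C\rho^{2s}$.

In case (b), $T_{BF}(\cdot)x_0$ has an integrable derivative. So the total variation of $z_0$ is bounded by some $V$ independent of $n$, and $\|D_\delta z_0\|_2\le\min\{V\sqrt\delta,\ 2\|z_0\|_2\}$. Thus $\|z_0\|_{(s)}$ is bounded in $n$. It follows that $\bar x\in L_2$, and Lemma 3(b) applies.

Finally, the choice
$$1-2s=(1+\ln M)^{-1}\tag{9}$$
gives $\Lambda_s\le e(1+\ln M)$, and $10e<28$. ∎

## IV. Event-based stabilization of (1)

Let $W:H\to\mathbb R$ satisfy $0\le W(x)\le\|x\|$. Consider (2) with the switching-based mechanism of [13], in the form
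$$t_{k+1}=\inf\big\{t\ge t_k+\tau:\ \|B[f(Fx(t_k))-f(Fx(t))]\|\ge\sigma W(x(t))\big\},\tag{10}$$
where $\inf\emptyset=\infty$. When the mechanism of [7] is used with the Lyapunov function $V$ of [7, Proposition 2], it has this form with $W=V/N$ and a rescaled threshold. For $\sigma=0$, (10) is periodic sampling. The next theorem places no restriction on $L_f$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that either (8) holds or*
$$80(1+\ln M)(\theta_f\gamma+\sigma\gamma_0)<1.\tag{11}$$
*Then there are $\tau_*,C,\chi>0$ such that, for all $\tau\in(0,\tau_*]$, the solutions of (1), (2), (10) satisfy $\|x(t)\|\le Ce^{-\chi t}\|x_0\|$.*

*Proof.* Subdivide each interval between events, including an infinite last one, into pieces with lengths in $[\tau,2\tau]$. Every added point $t'$ lies in some $[t_k+\tau,t_{k+1})$, where the trigger has not yet fired. The held forcing $Bf(Fx(t_k))$ therefore differs from $Bf(Fx(t'))$ by at most $\sigma\|x(t')\|$. Hence $x$ satisfies (6) for the refined sequence, with $h=2\tau$ and $\rho\le2$.

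Under (8), the proof of Theorem 1 applies. Under (11), choose $s$ by (9) and apply (5) to the step functions $g(z)$ and $d$. Then (7), Proposition 1 and Lemma 3(a) yield
$$\|z\|_2\le C\|x_0\|+20\sqrt2\,\Lambda_s(\theta_f\gamma+\sigma\gamma_0+Ch)\|z\|_2 .$$
Since $20\sqrt2\,e<80$, we conclude as in Theorem 1. ∎

## V. Examples

In each example we construct an exponentially stable $A$, a bounded $B$, and a feedback $\Delta\in\mathcal B(H,U)$ of norm $\theta$. The spaces $H$ and $U$ are separable and infinite-dimensional. Put $\gamma_A:=\sup_\omega\|(i\omega-A)^{-1}B\|$.

To bring these data into the form (1), take an injective compact $F$ of small norm. Define $f(Fx):=\Delta x$, and set $f:=0$ off the range of $F$. Then $f\circ F=\Delta$, and Assumptions 1 and 2 hold with
$$\theta_f=L_f=\theta+\|F\|,\qquad\gamma\le\frac{\gamma_A}{1-\|F\|\gamma_A}.$$
It therefore suffices to bound $\theta\gamma_A$ strictly below the value claimed for $\theta_f\gamma$ or $L_f\gamma$.

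### A. A cascade of transport equations

**Theorem 4.** *Let $M\ge1$. In each of the following cases there is a system (1) with $\|T(t)\|\le Me^{\nu t}$ for some $\nu$, satisfying Assumptions 1 and 2 with $f\circ F$ linear, that has the stated properties.*

*(a) Given $\varepsilon_0>0$: we have $\theta_f\gamma\le(1+\varepsilon_0)/M$, and for every $h>0$ some sampling sequence with gaps at most $h$ produces an unbounded solution.*

*(b) Given $s\in[0,1/2)$: we have $L_f\gamma\le14M^{2s-1}$, and there are no $C,h>0$ such that $\sup_t\|x(t)\|\le C\rho^s\|x_0\|$ for all $x_0$ and all sequences with gaps at most $h$ and $\rho<\infty$.*

In the construction, a narrow pulse travels around a circle. Its norm is $M$ times larger at the sampling instants than at most other times. The held samples create a wider pulse on a second circle. After a delay, that pulse is sampled more slowly, and the gain is collected again.

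*Proof.* Fix $\varepsilon\in(0,1/2]$ and $\theta>0$.

*Step 1: an approximate unit delay.* We use the standard chain of first-order lags. Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\mathbb C^p$, and let $\mathbf N\mathbf e_i=\mathbf e_{i+1}$ for $i<p$, $\mathbf N\mathbf e_p=0$. Put
$$\mathbf A:=-pI+(p/\varepsilon)\mathbf N,\qquad\mathbf b:=p\varepsilon^{p-1}\mathbf e_1 .$$
The matrix $e^{\mathbf At}$ has nonnegative entries. The $i$-th entry of $(\lambda-\mathbf A)^{-1}\mathbf b$ is $\varepsilon^{p-i}(1+\lambda/p)^{-i}$, so
$$|(i\omega-\mathbf A)^{-1}\mathbf b|\le(1-\varepsilon^2)^{-1/2}\le1+\varepsilon.\tag{12}$$
The last entry $\kappa(t)$ of $e^{\mathbf At}\mathbf b$ is the density of the mean of $p$ independent unit exponential random variables.

Let $\phi(t):=\max\{t(1-t),0\}$. We claim that, for large $p$,
$$Q(t):=\int_0^1\kappa(1+t-r)\phi(r)\,dr\ \ge\ \frac{\phi(t)}{1+\varepsilon}+\frac1p,\qquad t\in[0,1].\tag{13}$$
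Indeed, $Q(t)=\mathbb E\,\phi(t+Z)$, where $1-Z$ has density $\kappa$. Since $\mathbb EZ=0$ and $\mathbb EZ^2=1/p$, we have $Q\ge\phi-1/p$ on $[0,1]$.

By the central limit theorem, both events $\pm\sqrt p\,Z\in[1,2]$ have probability bounded away from zero for large $p$. If $p\ge64$, then for each $t\in[0,1]$ one of these events implies $\phi(t+Z)\ge1/(4\sqrt p)$. Thus $Q\ge c_0/\sqrt p$ on $[0,1]$, with $c_0>0$ independent of $p$. For large $p$, the right side of (13) is therefore at most $Q/(1+\varepsilon)+2/p\le Q$. Fix such a $p$.

*Step 2: the plant.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Theta_r\psi:=\psi(\cdot-r)$. Put $R:=\lceil M^2/\varepsilon\rceil$ and $\ell_j:=R^{-j}$. For $j\ge0$, define on $\mathbb T$
$$J_j:=[-\ell_{j+1},\varepsilon\ell_{j+1}],\qquad E_j:=J_j+\ell_j\mathbb Z,$$
$$\psi_j:=\frac{\mathbf 1_{J_j}}{\sqrt{(1+\varepsilon)\ell_{j+1}}},\qquad\beta_j:=\frac{\mathbf 1_{[0,\varepsilon\ell_{j+1}]}}{\varepsilon\sqrt{\ell_{j+1}}}.$$
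Let $H_j$ be $L_2(\mathbb T,\mathbb C^p)$ with weight $M^2$ on $E_j$ and weight $1$ elsewhere. Since $E_j$ has measure $(1+\varepsilon)/R$, the weight has integral at most $(1+\varepsilon)^2$.

Let $U_j:=\mathbb C^{R^{j+1}}$. For an integer speed $c\ge p$, set
$$T_j(t):=e^{\mathbf At}\Theta_{ct},\qquad B_jv:=\mathbf b\,\varphi,\quad\text{where }\ \varphi:=\sum_{l=0}^{R^{j+1}-1}v_l\,\Theta_{l\ell_{j+1}}\beta_j .$$
Let $H,U,T,B$ be the direct sums over $j$. Then $\|T(t)\|\le M\|e^{\mathbf At}\|\le Me^{\|\mathbf A\|t}$, and $T$ is exponentially stable. In the unweighted norms, $\|\varphi\|_{L_2}=\varepsilon^{-1/2}|v|$ and $\|\varphi\|_{L_1}\le|v|$. So $B$ is bounded, and the Fourier coefficients of $\varphi$ satisfy $|\varphi_m|\le|v|$.

For $v\in U_j$, the resolvent is given by
$$\big((i\omega-A)^{-1}Bv\big)(\zeta)=\sum_{m\in\mathbb Z}\varphi_me^{2\pi im\zeta}\,(i\omega+2\pi icm-\mathbf A)^{-1}\mathbf b .$$
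By (12), a term minimizing $|\omega+2\pi cm|$ has $H_j$-norm at most $(1+\varepsilon)^2|v|$. By Parseval's identity, the remaining sum has $H_j$-norm at most
$$M\varepsilon^{-1/2}|v|\sup_{|\omega'|\ge\pi c}|(i\omega'-\mathbf A)^{-1}\mathbf b| .$$
Fix $c$ so large that $\gamma_A\le(1+\varepsilon)^3$.

*Step 3: the feedback.* Write $x_{j,p}$ for the last entry of the $j$-th block of $x$. Define
$$(\Delta x)_{j,l}:=M\theta\int_{\mathbb T}x_{j+1,p}\;\Theta_{l\ell_{j+1}}\psi_{j+1},\qquad0\le l<R^{j+1}.$$
The translates of $\psi_{j+1}$ used here are orthonormal in unweighted $L_2$. They are supported in $E_{j+1}$, where the weight is $M^2$. Hence $\|\Delta\|=\theta$.

The operators $T(t)$, $B$ and $\Delta$ preserve entrywise nonnegativity. For $x_0\ge0$, we may therefore obtain lower bounds by discarding terms in the variation-of-constants formula. Put
$$\alpha_j(t):=\int_{\mathbb T}x_{j,p}(t)\,\Theta_{ct}\psi_j .$$
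For every sampling sequence,
$$e^{-pt}\alpha_j(0)\le\alpha_j(t)\le\|x(t)\|.\tag{14}$$

*Step 4: one stage.* Let $m\ge0$ be an integer. Suppose that the sampling instants in $[m,m+1]$ are the multiples of $\ell_{j+1}/c$, and that $\alpha_{j+1}(m+t)\ge\mu\phi(t)$ for $t\in[0,1]$, where $\mu\ge0$.

At such an instant $t_k$, we have $ct_k\equiv l\ell_{j+1}\pmod 1$ for some $l$. For this $l$, $(\Delta x(t_k))_{j,l}=M\theta\alpha_{j+1}(t_k)$. We keep only this entry of the input. For $r\in[t_k,t_{k+1})$, the function $\Theta_{-c(r-t_k)}\beta_j$ is supported in $J_j$. Hence, for every $t$,
$$\int_{\mathbb T}\big(\Theta_{c(t-r)}\Theta_{ct_k}\beta_j\big)\,\Theta_{ct}\psi_j=(1+\varepsilon)^{-1/2}.$$
Also, $\alpha_{j+1}(t_k)\ge\mu(\phi(r-m)-1/p)$, because $\phi$ is $1$-Lipschitz and $r-t_k\le1/p$. Variation of constants and (13) now give, for $t\in[0,1]$,
$$\alpha_j(m+1+t)\ge\frac{M\theta\mu}{\sqrt{1+\varepsilon}}\Big(Q(t)-\frac1p\Big)\ge q\mu\phi(t),\qquad q:=\frac{M\theta}{(1+\varepsilon)^{3/2}}.$$
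This holds regardless of the sampling instants outside $[m,m+1]$.

*Step 5: sweeps.* Given $h$, fix $j$ with $\ell_{j+1}/c\le h$. A *sweep of length $n$* uses the periods $\ell_{j+n}/c,\dots,\ell_{j+1}/c$, in this order, on $n$ consecutive unit intervals. If it starts at the integer time $m$, then (14) and Step 4 yield
$$\|x(m+n+\tfrac12)\|\ge\tfrac14\,q^n\,e^{-p(m+1)}\,\alpha_{j+n}(0).\tag{15}$$

For (a), choose $\varepsilon$ with $(1+\varepsilon)^5<1+\varepsilon_0$, and let $\theta=(1+\varepsilon)^2/M$. Then $\theta\gamma_A<(1+\varepsilon_0)/M$ and $q>1$. Let the $i$-th block of $x_0$ be $\psi_i\mathbf e_p/(i+1)$, so that $x_0\in H$ and $\alpha_i(0)=1/(i+1)$. For fixed $m$, the right side of (15) tends to infinity with $n$. Concatenate sweeps, choosing the $k$-th so long that this right side exceeds $k$. Each unit interval contains finitely many instants, so this defines a sampling sequence. The corresponding solution is unbounded.

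For (b), let $\varepsilon=1/2$ and $\theta=4M^{2s-1}$. Then $\theta\gamma_A\le13.5\,M^{2s-1}$. Also $R\le3M^2$, so $q>2M^{2s}>R^s$. Use one sweep of length $n$ from time $0$, and continue with its last period. This sequence has $\rho=R^{n-1}$. Take $x_0=\psi_{j+n}\mathbf e_p\in H_{j+n}$, which has norm $M$. By (15), $\rho^{-s}\sup_t\|x(t)\|\to\infty$ as $n\to\infty$. ∎

**Remark 3.** Take $M\ge400$ and $\varepsilon_0=1$. The system in Theorem 4(a) then satisfies the hypothesis of Theorem 2. Thus this linear loop is exponentially stable under every sufficiently fine sampling sequence that has a dwell time. Yet it has unbounded solutions for arbitrarily fine sequences without Zeno behavior.

### B. The logarithm cannot be removed

The last example uses classical aliasing: the harmonics of a held square wave add up at the sampling instants.

**Proposition 2.** *For each $M\ge2$ there is a system (1) with $\|T(t)\|\le Me^{-t}$ that satisfies Assumptions 1 and 2, with $f\circ F$ linear and $\theta_f\gamma=L_f\gamma\le3/\ln M$, and has the following property. For every sufficiently small $\tau$ and every $\sigma\in[0,2/\ln M]$, the loop (1), (2), (10) has an exponentially growing solution with $t_k=k\tau$.*

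*Proof.* Let $n:=\lfloor(M^2-1)/2\rfloor$, so that $M\le2n+1\le M^2$. Index $\mathbb C^{2n}$ by the odd integers $m$ with $|m|<2n$, and use the Hilbert norm
$$\|x\|^2:=|x|^2+\Big|\sum_mx_m\Big|^2 .$$
Then $|x|\le\|x\|\le M|x|$. Define
$$A_\tau:=\operatorname{diag}(-1+i\pi m/\tau),\qquad b_m:=-i\operatorname{sgn}(m)/\sqrt2 .$$
We have $\|e^{A_\tau t}\|\le Me^{-t}$, $e^{A_\tau\tau}=-e^{-\tau}I$ and $\|b\|\ge1$. In $(i\omega-A_\tau)^{-1}b$, the mode nearest to $\omega$ has norm at most $1$. All other modes have frequency at distance at least $\pi/\tau$ from $\omega$. Hence
$$\sup_\omega\|(i\omega-A_\tau)^{-1}b\|\le1+M|b|\tau/\pi.\tag{16}$$

As $\tau\to0$, the vector $y_\tau:=\tau^{-1}\int_0^\tau e^{A_\tau r}b\,dr$ converges to the vector with entries $\sqrt2/(\pi|m|)$. The norm of this limit is at least
$$\frac{2\sqrt2}\pi\sum_{j=1}^n\frac1{2j-1}\ge\frac{\sqrt2}\pi\ln(2n+1)\ge\frac{\sqrt2}\pi\ln M .$$
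Let $\theta:=2.5/\ln M$. Choose $\tau_0$ so that, for $\tau\le\tau_0$, we have $\theta\|y_\tau\|>1$ and the right side of (16) is at most $1.1$. Put
$$\Delta_\tau x:=-\theta\langle x,y_\tau\rangle/\|y_\tau\| .$$

When the block $(A_\tau,b,\Delta_\tau)$ is sampled with period $\tau$, its one-step map is $-e^{-\tau}I+\tau y_\tau\Delta_\tau$. This map has the simple eigenvalue $\lambda=-e^{-\tau}-\theta\tau\|y_\tau\|<-1$, with eigenvector $x=y_\tau$. In particular,
$$|\lambda|>1,\qquad\|b\Delta_\tau(x-\lambda x)\|>\theta\|\lambda x\|.\tag{17}$$
By continuity, the same block has an eigenpair satisfying (17) for every sampling period in a neighborhood of $\tau$.

A sequence of these neighborhoods covers $(0,\tau_0]$. Let $(A,B,\Delta)$ be the direct sum of the corresponding blocks. Then $\theta\gamma_A\le2.75/\ln M$. Given $\tau\le\tau_0$, start from the eigenvector in a block whose neighborhood contains $\tau$. Since $\sigma\le\theta$, (17) shows that the trigger fires at every $t_k+\tau$. Thus $x(k\tau)=\lambda^kx$. ∎

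**Remark 4.** In these examples $f\circ F$ is Lipschitz, as [7] requires, but $f$ itself is not continuous. This is inessential for statements that are uniform over the sector, as Theorems 1–3 are.

In both examples, $\Delta=\theta\sum_i\langle\cdot,x^i\rangle u^i$ with orthonormal families $\{x^i\}$ and $\{u^i\}$. Complete $\{x^i\}$ to an orthonormal basis, and let $F$ map this basis to nonzero orthogonal vectors whose norms tend to zero. Each finite partial sum of $\Delta$ then equals $f\circ F$ for a bounded linear $f$. A single sweep, or a single block of Proposition 2, uses only finitely many terms. So the uniform estimates already fail among bounded linear $f$.

**Remark 5.** By Theorem 1, any loss requires $\gamma_\infty>0$. High-frequency gain plays a similar role in robustness to small delays [9]. We have not determined the best constants in Theorems 2 and 3, nor whether $L_f$ can be replaced by $\theta_f$ in Theorem 2.

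## References

[1] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.

[2] L. Baudouin and S. Ervedoza. Event triggered control and exponential stability for infinite dimensional linear systems. arXiv:2508.06144, 2025.

[3] T. Chen and B. A. Francis. Input-output stability of sampled-data systems. *IEEE Transactions on Automatic Control*, 36(1):50–58, 1991.

[4] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM Journal on Mathematical Analysis*, 3:428–445, 1972.

[5] M. E. Gilmore, C. Guiver, and H. Logemann. Stability and convergence properties of forced infinite-dimensional discrete-time Lur'e systems. *International Journal of Control*, 93(12):3026–3049, 2020.

[6] D. Hinrichsen and A. J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems & Control Letters*, 8:105–113, 1986.

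[7] R. Katz and A. Mironchenko. Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems. arXiv:2503.23884, 2025.

[8] H. Logemann, R. Rebarber, and S. Townley. Stability of infinite-dimensional sampled-data systems. *Transactions of the American Mathematical Society*, 355(8):3301–3328, 2003.

[9] H. Logemann, R. Rebarber, and G. Weiss. Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop. *SIAM Journal on Control and Optimization*, 34(2):572–600, 1996.

[10] J. Peetre. *New Thoughts on Besov Spaces*. Duke University, 1976.

[11] A. J. Pritchard and S. Townley. Robustness of linear systems. *Journal of Differential Equations*, 77:254–286, 1989.

[12] R. Rebarber and S. Townley. Nonrobustness of closed-loop stability for infinite-dimensional systems under sample and hold. *IEEE Transactions on Automatic Control*, 47(8):1381–1385, 2002.

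[13] A. Selivanov and E. Fridman. Event-triggered $H_\infty$ control: A switching approach. *IEEE Transactions on Automatic Control*, 61(10):3221–3226, 2016.

[14] M. Wakaiki and H. Sano. Event-triggered control of infinite-dimensional systems. arXiv:1801.05521.

[15] M. Wakaiki and H. Sano. Stability analysis of infinite-dimensional event-triggered and self-triggered control systems with Lipschitz perturbations. arXiv:1911.12916.

[16] M. Wakaiki and Y. Yamamoto. Stability analysis of perturbed infinite-dimensional sampled-data systems. arXiv:1910.01429.
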